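# Rigidity of the Lagrange multiplier rule for nonlinear two-sided constraints in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a continuously Fréchet differentiable map from an open convex subset of a Banach space into $L^p$, $1<p<\infty$, over a standard atomless measure space. We ask when the constraint $a\le G(x)\le b$ satisfies Donato's assumption $S'_V$, or equivalently the Lagrange multiplier rule, for all bounds $a\le b$ and all objectives. In finite dimensions many maps with curved range have this property. We prove that in $L^p$ it forces $G$ to be flat on a dense open set: locally, $G$ is a submersion into an affine subspace described by uniformly conditioned matrices of bounded size. Conversely, the rule holds at every flat point. Every point is flat if the derivative of $G$ is everywhere injective. The same is true if $G$ is analytic, its derivatives have complemented kernels, and infinite-dimensional objectives are admitted. In the last statement neither smooth maps nor finite-dimensional objectives suffice.

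*Keywords:* Lagrange multiplier rule; vector optimization; assumption $S'_V$; two-sided constraints

*Mathematics subject classification:* Primary 90C29, 90C46; Secondary 46E30, 46N10

## 1. Introduction

We study a vector optimization problem whose constraint is a pair of pointwise bounds on a nonlinear map.

Let $\Omega$ be a standard Borel space with a finite non-zero atomless measure $m$. Let $1<p<\infty$, $1/p+1/q=1$ and $L^p=L^p(\Omega,m)$. This includes the spaces $L^p([0,T];\mathbb R^k)$ of dynamic equilibrium problems. Let $U$ be a non-empty open convex subset of a real Banach space $X$. Let $Y\ne\{0\}$ be a normed space ordered by a closed convex pointed cone $C_Y$ with non-empty interior. Given $f\colon U\to Y$, $G\colon U\to L^p$ and $a\le b$ in $L^p$, the problem is
$$\min_{x\in K}f(x),\qquad K=K(a,b)=\{x\in U: a\le G(x)\le b\}.\tag{1.1}$$
A point $\bar x\in K$ is *weakly minimal* if $f(x)-f(\bar x)\notin-\operatorname{int}C_Y$ for all $x\in K$. The constraint reads $g(x)\le0$, where $g=(a-G,G-b)$ takes values in $L^p\times L^p$, whose positive cone has empty interior.

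Suppose that $f$ and $G$ are Fréchet differentiable at $\bar x$, and let $T(\cdot,\cdot)$ denote the contingent cone. *Assumption $S'_V$* of Donato [7] is the condition
$$T(\hat M,0)\cap(-\operatorname{int}C_Y\times\{0\})=\emptyset,$$
where
$$\hat M=\{(f'(\bar x)(x-\bar x)+y,\ g(\bar x)+g'(\bar x)(x-\bar x)+z): x\in U\setminus K,\ y\in C_Y,\ z\ge0\}.$$
It involves the objective and the bounds, so it must be checked again whenever they change. We ask for which maps $G$ no check is needed.

**Definition 1.1.** Let $G$ be Fréchet differentiable at $\bar x\in U$. We call $G$ *$Y$-qualified at $\bar x$* if $S'_V$ holds whenever $a\le G(\bar x)\le b$, the map $f\colon U\to Y$ is Fréchet differentiable at $\bar x$, and $\bar x$ is weakly minimal for (1.1). For $Y=\mathbb R$ we simply say *qualified*.

With $\mathbb R^k$ in place of $L^p$, this property holds for affine maps, for submersions, and more generally under Janin's constant rank condition [11]. The curve $x\mapsto(x,e^x)$ is an example. Our aim is to show that curved examples of this kind disappear in $L^p$. We call $G$ *flat* at a point if, near that point, it is a submersion into a translate of a *pointwise* subspace, that is, a subspace described by uniformly conditioned matrices of bounded size (definitions 2.3 and 2.5). The results are as follows.

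- If $G$ is qualified at one point, the range of its derivative there is pointwise (theorem 3.2). A $C^1$ map is $Y$-qualified, for every $Y$, at each flat point (theorem 3.1).
- A $C^1$ map that is qualified everywhere is flat on a dense open set, which we identify (theorem 4.2). If $\Psi$ is a $C^1$ map between $L^p$ spaces, then $x\mapsto(x,\Psi(x))$ is qualified everywhere if and only if $\Psi$ is affine and its linear part has a pointwise graph (corollary 4.3).
- An analytic map whose derivatives have complemented kernels is $Y$-qualified everywhere, for every $Y$, if and only if it is flat everywhere (theorem 4.4). Finite-dimensional spaces $Y$ do not suffice (example 4.5).

Assumption $S$ goes back to [4, 5], where it is applied to network equilibria. It was used for multiplier rules in [6], and linearized versions appear in [16] for scalar objectives and in [7] for vector objectives. These conditions concern a single problem. The weakest qualifications of Gould and Tolle [9], Haeser and Ramos [10] and Stein and Volk [19] concern all objectives on a fixed finite-dimensional feasible set, and the difference between scalar and vector objectives is already present there. Wachsmuth [20] treats pointwise bounds in Lebesgue spaces with finitely many further constraints, under a Slater condition. For linear maps and discrete coordinates, the closest results are those on frames with the subframe property [3], on weighted projections [1] and on Hoffman constants of box constraints [18]. In contrast with these works, we derive the form of a nonlinear constraint map from the mere existence of multipliers. No bound on the multipliers and no locality of $G$ is assumed.

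The proofs borrow several ideas. These are Lindenstrauss's extreme point argument [15], the representation of operators by random measures [12], and the principle that short circuits and cocircuits force small components in a matroid (see [14]). The end of lemma 4.1 adapts the classical proof that Fréchet differentiable superposition operators on $L^p$ are affine (see [2]).

## 2. Preliminaries and definitions

Subsets of $\Omega$ are Borel, and are identified modulo null sets unless individual points are discussed. We write $P_E$ for multiplication by $1_E$ and $L^p(E)$ for its range. For a subspace $V\subset L^p$ we put $V_E=V\cap L^p(E)$. The normal cone to the order interval $[a,b]$ at $z$ is
$$N(a,b;z)=\{\lambda\in L^q:\lambda\le0\text{ on }\{z<b\},\ \lambda\ge0\text{ on }\{z>a\}\}.$$

The feasible set in [7, theorem 3.3] is convex, while ours need not be. We first remove that hypothesis.

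**Proposition 2.1.** *Let $\bar x$ be weakly minimal for (1.1), with $f$ and $G$ Fréchet differentiable at $\bar x$. Then $S'_V$ holds if and only if there are $t\in C_Y^*\setminus\{0\}$ and $\lambda\in N(a,b;G(\bar x))$ such that*
$$t\circ f'(\bar x)+G'(\bar x)^*\lambda=0.\tag{2.1}$$

*Proof.* If (2.1) holds, the functional $(t,\lambda^-,\lambda^+)$ is non-negative on $\hat M$, hence on $T(\hat M,0)$. It is negative on $-\operatorname{int}C_Y\times\{0\}$, so $S'_V$ holds.

Conversely, assume $S'_V$. Define $\tilde M$ like $\hat M$, but with $x\in U$. It is convex and contains $0$. Fix $e\in\operatorname{int}C_Y$ and suppose that $\alpha_n\mu_n\to(-e,0)$, where $\alpha_n>0$ and $\mu_n\in\tilde M$ comes from $(x_n,y_n,z_n)$. For large $n$ we have $f'(\bar x)(x_n-\bar x)\in-\operatorname{int}C_Y$. By weak minimality, $\bar x+\tau(x_n-\bar x)\notin K$ for small $\tau>0$. This point, together with $\tau y_n$ and $\tau z_n-(1-\tau)g(\bar x)$, shows that $\tau\mu_n\in\hat M$. Hence $(-e,0)\in T(\hat M,0)$, a contradiction.

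We can therefore separate $(-e,0)$ strictly from the closed convex cone generated by $\tilde M$. This gives $(t,\lambda_1,\lambda_2)$, non-negative on $\tilde M$, with $t(e)>0$. Varying $y$, $z$ and $x$ shows that the three functionals are positive, that $(\lambda_1,\lambda_2)$ annihilates $g(\bar x)$, and that (2.1) holds with $\lambda=\lambda_2-\lambda_1$. □

Applying this to objectives $f(\cdot)e$ with $f$ scalar, we see that a map that is $Y$-qualified for some $Y$ is qualified.

The Fréchet normal cone $\hat N(K,\bar x)$ consists of those $x^*\in X^*$ for which $\langle x^*,x-\bar x\rangle\le o(\|x-\bar x\|)$ on $K$. It is norm closed. The next lemma is standard; compare [17, theorem 1.30].

**Lemma 2.2.** *If $G$ is qualified at $\bar x$ and $a\le G(\bar x)\le b$, then*
$$\hat N(K(a,b),\bar x)=G'(\bar x)^*N(a,b;G(\bar x)).$$

*Proof.* The inclusion $\supset$ holds because $\langle\lambda,G(x)-G(\bar x)\rangle\le0$ on $K$ for $\lambda\in N(a,b;G(\bar x))$. Given $x^*\in\hat N(K,\bar x)$, let $f(x)$ be $-\langle x^*,x-\bar x\rangle$ off $K$, and the positive part of this number on $K$. Then $\bar x$ minimizes $f$ on $K$ and $f'(\bar x)=-x^*$. Now apply (2.1). □

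**Definition 2.3.** A subspace $V\subset L^p$ is *pointwise* if some lattice isometry of $L^p$ onto a finite $\ell^p$-sum $\bigoplus_jL^p(\Theta_j;\mathbb R^{r_j}\times\mathbb R^{s_j})$ carries $V$ onto
$$\bigoplus_j\{(u,M_ju):u\in L^p(\Theta_j;\mathbb R^{r_j})\}.$$
Here the $\Theta_j$ are finite atomless measure spaces, $r_j,s_j\ge0$, and the finite-dimensional spaces carry the $\ell^p$-norm. The $M_j$ are measurable $s_j\times r_j$ matrix functions and, for some $\kappa\ge1$, all their non-zero minors have modulus in $[1/\kappa,\kappa]$ almost everywhere.

Pointwise subspaces are closed. Examples are $\{0\}$, $L^p$ and the graph of a constant matrix.

**Lemma 2.4.** *Let $V$ be pointwise.*

(a) *There is $C$ such that, for all $E$ and all $v\in V$, some $v'\in V$ satisfies $P_Ev'=P_Ev$ and $\|v'\|\le C\|P_Ev\|$.*

(b) *If $a\le0\le b$ and $\phi\in L^q$ is non-positive on $V\cap[a,b]$, then $\phi\in V^\perp+N(a,b;0)$.*

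*Proof.* It suffices to treat one summand. Put $R(\xi)=\binom{I}{M(\xi)}$. By Cramer's rule, the inverses of its non-singular square submatrices are uniformly bounded. Each choice below is made among finitely many measurable formulae, so it can be made measurably.

(a) In the rows of $R(\xi)$ that correspond to $E$, take a non-singular submatrix of maximal order. Solve the corresponding equations with right-hand side $v(\xi)$, setting the other unknowns equal to zero. If $u'(\xi)$ is the solution, put $v'=Ru'$.

(b) For almost every $\xi$, the origin maximizes $\phi(\xi)\cdot R(\xi)u$ on the polytope $a(\xi)\le R(\xi)u\le b(\xi)$. Otherwise a choice of optimal vertices would contradict the hypothesis. By linear programming duality and Carathéodory's theorem, $R(\xi)^\top\phi(\xi)=R(\xi)^\top\lambda(\xi)$, where $\lambda(\xi)$ has the required signs and is supported on linearly independent rows. Thus $|\lambda(\xi)|\le C|\phi(\xi)|$, so $\lambda\in L^q$ and $\phi-\lambda\in V^\perp$. □

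Throughout, $C^1$ means continuously Fréchet differentiable.

**Definition 2.5.** A $C^1$ map $G$ is *flat at $\bar x$* if $V=G'(\bar x)X$ is pointwise and $G(x)\in G(\bar x)+V$ for all $x$ near $\bar x$.

Surjectivity is stable under small perturbations. Hence the flat points form an open set, on which $G'(x)X$ is locally constant.

For a bounded operator $A$ from $X$ to a Banach space, let
$$\gamma(A)=\inf\{\|Ad\|:\operatorname{dist}(d,\ker A)=1\},\qquad\gamma(0)=\infty.$$
The range of $A$ is closed exactly when $\gamma(A)>0$. We need two standard facts.

**Lemma 2.6.** *Let $c>0$.*

(a) *The set $\{A:\gamma(A)\ge c\}$ is norm closed.*

(b) *If $\gamma(A)\ge c$, then $\operatorname{dist}(v,A'X)\le c^{-1}\|A-A'\|\,\|v\|$ for every operator $A'$ and every $v\in AX$.*

*Proof.* Part (b) is immediate. For (a), let $A_n\to A$ with $\gamma(A_n)\ge c$, and let $z=Ad$. Choose $d_n$ with $A_nd_n=A_nd$ and $\|d_n\|\le\|A_nd\|/c+1/n$. Then $Ad_n\to z$ and $\limsup\|d_n\|\le\|z\|/c$. The remainder $z-Ad_n$ is again in $AX$, so iteration gives exact preimages of $z$ of norm at most $\|z\|/c+\eta$, for every $\eta>0$. □

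Let $O_r$ be the open ball of radius $r$ about $0$ in $X$.

**Lemma 2.7.** *Let $\Gamma$ be a $C^1$ map from $O_r$ to a Banach space, and let $c>0$. Suppose that $\Gamma'(0)$ is onto, $\gamma(\Gamma'(0))\ge c$, and $\|\Gamma'(x)-\Gamma'(0)\|\le c/20$ on $O_r$.*

(a) *If $x\in O_{r/2}$ and $\|z-\Gamma(x)\|<cr/4$, then $z=\Gamma(x')$ for some $x'$ with $\|x'-x\|\le2\|z-\Gamma(x)\|/c$. Moreover, each equation $\Gamma'(x)d=z$ has a solution with $\|d\|\le2\|z\|/c$.*

(b) *Let $\Phi$ be a $C^1$ map from $O_r$ to a Banach space, with $\ker\Gamma'(x)\subset\ker\Phi'(x)$ for all $x$. If $y,y'\in O_{r/8}$ and $\Gamma(y)=\Gamma(y')$, then $\Phi(y)=\Phi(y')$.*

*Proof.* Part (a) is Graves's theorem and its linear case; see [8, chapter 5].

For (b), fix $L>0$. On the complete set $\mathcal F=\{x:\|x\|\le r/2,\ \Gamma(x)=\Gamma(y)\}$ consider
$$\psi(x)=\|x-y'\|+L\|\Phi(x)-\Phi(y)\|.$$
Ekeland's principle gives $x\in\mathcal F$ that minimizes $\psi+\frac14\|\cdot-x\|$ on $\mathcal F$ and satisfies $\psi(x)\le\psi(y)=\|y-y'\|$. In particular, $\|x\|<3r/8$.

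Put $e=y'-x$. The mean value inequality gives $\|\Gamma'(x)e\|\le c\|e\|/10$, so some $d\in\ker\Gamma'(x)$ satisfies $\|d-e\|\le\|e\|/5$. By (a), $\mathcal F$ contains points $x_\tau=x+\tau d+o(\tau)$ as $\tau\downarrow0$. Since $\Phi'(x)d=0$,
$$\psi(x_\tau)+\tfrac14\|x_\tau-x\|\le\psi(x)-\tfrac45\tau\|e\|+\tfrac3{10}\tau\|e\|+o(\tau).$$
Hence $e=0$. Thus $L\|\Phi(y')-\Phi(y)\|\le\|y-y'\|$ for every $L$. □

## 3. Lagrange multiplier rule for all bounds at one point

We begin with the sufficient condition.

**Theorem 3.1.** *If a $C^1$ map $G$ is flat at $\bar x$, then it is $Y$-qualified at $\bar x$ for every $Y$.*

*Proof.* We may assume that $\bar x=0$ and $G(0)=0$. Put $A=G'(0)$ and $V=AX$, and let $0$ be weakly minimal for (1.1). If $a\le Ad\le b$, lemma 2.7(a), applied with target space $V$, gives $x_\tau=\tau d+o(\tau)$ with $G(x_\tau)=\tau Ad$. These points are feasible, so $f'(0)d\notin-\operatorname{int}C_Y$.

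By separation, there is $t\in C_Y^*\setminus\{0\}$ such that $t\circ f'(0)\ge0$ on the convex set $A^{-1}[a,b]$. This set contains $\ker A$, and $A$ has closed range. Hence $-t\circ f'(0)=A^*\phi$ for some $\phi\in L^q$, which is non-positive on $V\cap[a,b]$. Lemma 2.4(b) now gives (2.1). □

The necessary condition requires differentiability at one point only.

**Theorem 3.2.** *If $G$ is Fréchet differentiable and qualified at $\bar x$, then $G'(\bar x)X$ is a pointwise subspace of $L^p$.*

*Proof.* Again let $\bar x=0$ and $G(0)=0$. Put $A=G'(0)$, $V=AX$ and $W=V^\perp=\ker A^*$.

**Step 1: three properties of $V$.** We claim the following.

(V1) $P_EV$ is closed for every $E$. In particular, $V$ is closed.

(V2) For $w\in W$, $E=\{w\ne0\}$ and $\sigma=\operatorname{sgn}w$, there is $C_w$ such that $\|P_Ev\|\le C_w\|(\sigma v)^-\|$ for all $v\in V$.

(V3) If $F_n\uparrow F$, then $\bigcup_nV_{F_n}$ is dense in $V_F$.

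For (V1), take $b=-a=1_{E^c}$. By lemma 2.2, $A^*L^q(E)$ is closed. By the closed range theorem, so is $P_EAX$.

For (V2), take the bounds $[0,1]$ where $w>0$, $[-1,0]$ where $w<0$, and $[-1,1]$ elsewhere. Their normal cone at $0$ is $N=\{\lambda\in L^q(E):\sigma\lambda\le0\}$. By lemma 2.2, the convex cone $W+N=(A^*)^{-1}(A^*N)$ is closed. Its polar is $\{v\in V:\sigma v\ge0\}$, which equals $V_{E^c}$ because $\int wv=0$ on $V$. The bipolar theorem gives $L^q(E)\subset W+N$.

Thus, for each $\phi\in L^q(E)$, there is $\lambda\in N$ with
$$\langle\phi,v\rangle=\langle\lambda,v\rangle\le\|\lambda\|\,\|(\sigma v)^-\|\qquad(v\in V).$$
So $\{P_Ev:v\in V,\ \|(\sigma v)^-\|\le1\}$ is weakly bounded, hence bounded. This proves (V2).

For (V3), we fit the bounds to the remainder of $G$. By (V1) there are $c_n\ge1$ such that $\operatorname{dist}(v,V_{F_n})\le c_n\|P_{F_n^c}v\|$ on $V$. Choose $r_n\downarrow0$ such that
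$$\|G(x)-Ax\|\le\|x\|/(nc_n)\qquad\text{for }\|x\|\le r_n.$$
Let $s$ vanish off $F$ and be a positive constant on $F_1$ and on each $F_{n+1}\setminus F_n$. Take the constants decreasing so fast that $\|P_{F_n^c}s\|\le r_{n+1}/(nc_n)$ for all $n$. If $x\in K(-s,s)$ and $r_{n+1}\le\|x\|\le r_n$, then
$$\operatorname{dist}(Ax,V_{F_n})\le c_n\big(\|P_{F_n^c}s\|+\|G(x)-Ax\|\big)\le2\|x\|/n.$$
If $\phi\in L^q$ annihilates every $V_{F_n}$, it follows that $A^*\phi\in\hat N(K(-s,s),0)=A^*L^q(F^c)$. Hence $\phi$ annihilates $V_F$, which proves (V3).

**Step 2: if $V_F\ne\{0\}$, it contains a non-zero bounded function.** Choose $\phi\in L^q$ that does not annihilate $V_F$. There is $\eta>0$ such that $\phi$ does not annihilate $V_{F\setminus D}$ whenever $m(D)\le\eta$. Otherwise there would be exceptional sets $D_k$ with $m(D_k)\le2^{-k}$, and the sets $F\setminus\bigcup_{k\ge n}D_k$ would contradict (V3).

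Put $J(v)=\|v\|^p/p-\langle\phi,v\rangle$ and fix $h>0$. Starting from $D_0=\emptyset$, let $v_k$ minimize $J$ on $V_{F\setminus D_k}$, and put $D_{k+1}=D_k\cup\{|v_k|>h\}$. The Euler equation for $v_k$ gives
$$J(v_{k+1})-J(v_k)=\int\Big(\frac{|v_{k+1}|^p-|v_k|^p}{p}-|v_k|^{p-1}(\operatorname{sgn}v_k)(v_{k+1}-v_k)\Big).$$
The integrand is non-negative, and equals $|v_k|^p/q$ where $v_{k+1}=0$. Since $J(v_k)\le0$, summation gives
$$\sum_k\int_{\{|v_k|>h\}}|v_k|^p\le q|J(v_0)|.\tag{3.1}$$
For large $h$, the set $D=\bigcup_kD_k$ therefore has measure at most $\eta$. The sequence $(v_k)$ is bounded in $L^p$; let $v\in V_F$ be a weak cluster point. By (3.1), $|v|\le h$. Also $J(v)\le\inf_{V_{F\setminus D}}J<0$, so $v\ne0$.

**Step 3: free sets.** Call $F$ *free* if $V_F=\{0\}$. By (V3), increasing countable unions of free sets are free. By exhaustion, each free subset of a set $D$ lies in a maximal free subset $F$ of $D$. We claim that
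$$L^p(D)\subset V+L^p(F).\tag{3.2}$$

The right-hand side is closed by (V1). If (3.2) fails, some $w\in W$ vanishes on $F$ but not on $D$. Choose $\alpha>0$ and a non-null $H\subset D\setminus F$ on which $\alpha\le|w|\le2\alpha$. The space
$$Z=P_HV_{F\cup H}=P_{F^c}V\cap L^p(H)$$
is closed. With $\sigma=\operatorname{sgn}w$, its elements satisfy $\int wz=0$ and $\|z\|\le C_w\|(\sigma z)^-\|$. By step 2 and the fact that $F$ is maximal free, every non-null subset of $H$ supports a non-zero bounded element of $Z$.

For $\varepsilon>0$, take an extreme point $z$ of the weakly compact convex set $\{z\in Z:-\varepsilon\le\sigma z\le1\}$. The preceding observation shows that $H$ splits into sets $H_+$ and $H_-$ on which $\sigma z=1$ and $\sigma z=-\varepsilon$, respectively. The two properties of elements of $Z$ give
$$\tfrac12\varepsilon\,m(H_-)\le m(H_+)\le C_w^p\varepsilon^p\,m(H_-).$$
Since $p>1$, a small $\varepsilon$ forces $m(H)=0$. This contradiction proves (3.2).

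**Step 4: bases.** Call $F$ a *basis* if $L^p=V\oplus L^p(F)$. Bases exist by step 3. For a basis $F$, put $B=F^c$. Then
$$V=\{u+Qu:u\in L^p(B)\}$$
for a bounded operator $Q\colon L^p(B)\to L^p(F)$. For $E\subset B$ and $H\subset F$, let $Q_{HE}\colon L^p(E)\to L^p(H)$ be the restriction of $P_HQ$.

(Q1) *If $Q_{HE}\ne0$, there are non-null $E'\subset E$ and $H'\subset H$ such that $F'=(F\setminus H')\cup E'$ is a basis and $Q_{H'E'}$ is invertible. If $Q_{HE}$ is also injective, one can take $E'=E$.*

Indeed, extend $F\setminus H$ to a maximal free subset $(F\setminus H)\cup E'$ of $(F\setminus H)\cup E$. If $E'$ were null, (3.2) would give $Q_{HE}=0$. If $Q_{HE}$ is injective, then $E'=E$. Extend again to a maximal free subset $F'=(F\setminus H')\cup E'$ of $F\cup E'$. By (3.2), $F'$ is a basis. So restriction maps $V$ bijectively onto $L^p((B\setminus E')\cup H')$, and $Q_{H'E'}$ is invertible.

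(Q2) *There are a basis $F$ and constants $\delta,C>0$ such that $\|u\|\le C\|Q_{HE}u\|$ on $L^p(E)$ whenever $Q_{HE}$ is injective and $m(E\cup H)<\delta$.*

Let $\mathcal B$ be the closure of the family of bases for the complete metric $m(F\triangle F')$. Each member of $\mathcal B$ has the form $\bigcup_n\bigcap_{k\ge n}F_k$ with bases $F_k$, and so is free. By (V1), $\mathcal B$ is covered by the closed sets
$$\{F:\|v\|\le n\|P_{F^c}v\|\text{ for all }v\in V\},\qquad n\in\mathbb N.$$
By Baire's theorem one of them, say that with $n=C$, contains a ball of $\mathcal B$ of radius $\delta$ about some basis $F$. Apply its defining inequality to $v=u+Qu$ and the basis $F'$ given by (Q1). This proves (Q2).

We fix this basis and put $\rho=C\|Q\|$. If $B$ or $F$ is null the theorem is clear, so assume that neither is.

**Step 5: the form of $Q$.** We first show that, for some $n_0$ and every finite disjoint family $E_i\subset B$,
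$$\text{at most $n_0$ of the functions $Q1_{E_i}$ are non-zero at almost every point.}\tag{3.3}$$
After splitting $B$ into finitely many pieces, it suffices to treat families of total measure less than $\delta/2$. Suppose that $Q1_{E_1},\dots,Q1_{E_n}$ vanish nowhere on a non-null set $H$, which we may take of measure less than $\delta/2$. Repeated use of (Q1) gives non-null sets $H\supset H_1\supset\dots\supset H_n$ and $E_i'\subset E_i$ with $Q_{H_iE_i'}$ invertible. By (Q2), the inverses have norm at most $C$. Hence $\|y\|\le C\|P_{E_i'}Q^*y\|$ for $y\in L^q(H_n)$. Summing $q$th powers gives $n\le\rho^q$, and (3.3) follows.

We use the Borel isomorphism theorem, and the fact that Borel injections between standard Borel spaces have Borel images [13, §15]. Identify $B$ with $\{0,1\}^{\mathbb N}$. For almost every $\omega\in F$, the function $\nu_\omega(E)=(Q1_E)(\omega)$ is additive on the countable algebra of clopen sets, and is non-zero on at most $n_0$ members of any disjoint family.

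Call a cylinder active if $\nu_\omega$ is non-zero on one of its clopen subsets. Each level has at most $n_0$ active cylinders, and each active cylinder has an active child. So the active cylinders form at most $n_0$ branches, and $\nu_\omega$ is a combination of at most $n_0$ point masses. Their positions and weights are Borel in $\omega$.

For a cylinder $E$, let $H_E$ be the set of $\omega$ for which $E$ is maximal among the cylinders containing exactly one atom of $\nu_\omega$. Let $\tau(\omega)$ be that atom and $k(\omega)\ne0$ its weight. Then
$$Q_{H_EE}u=k\cdot(u\circ\tau)\tag{3.4}$$
for locally constant $u$. Hence $\int_{\tau^{-1}(D)}|k|^p\le\|Q\|^pm(D)$ for clopen $D\subset E$, and therefore for Borel $D\subset E$. Thus preimages of null sets are null, and (3.4) holds on $L^p(E)$.

By (Q1), each non-null subset of $H_E$ contains a non-null $H'$ with $Q_{H'E'}$ invertible for some $E'\subset E$. Take a Borel injection $j\colon H'\to[1,2]$ and solve $Q_{H'E'}u=kj$. Then $u\circ\tau=j$, so after removal of a null set $\tau$ maps $H'$ injectively into $E'$. If $D\subset H'$ is null, then $Q_{H'E'}1_{\tau(D)}=0$, so $\tau(D)$ is null.

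Exhausting each $H_E$ by such sets, we obtain countably many Borel injections $\tau_i\colon H_i\to B$ with disjoint graphs, which preserve null sets in both directions. We also obtain nowhere vanishing functions $k_i$ on $H_i$ such that
$$Qu=\sum_i1_{H_i}\,k_i\cdot(u\circ\tau_i).\tag{3.5}$$
Each point lies in at most $n_0$ of the $H_i$. The formula passes from locally constant $u$ to all $u\in L^p(B)$ by almost everywhere convergence.

**Step 6: a graph with bounded components.** Join each $\omega\in H_i$ to $\tau_i(\omega)$. This defines a bipartite graph on $\Omega=B\cup F$, in which points of $F$ have degree at most $n_0$. A *word* is a finite composition of the partial maps $\tau_i^{\pm1}$. There are countably many words, and they preserve null sets. Hence the union of the components that meet a given null set is null, and may be discarded.

Fix a finite connected bipartite graph $\mathcal G$ on $\{1,\dots,l\}$, with its two sides assigned to $B$ and $F$. Suppose that the first vertices of its induced copies $(\omega_1,\dots,\omega_l)$ form a non-null set. We claim that there are a non-null set $\Theta$ and words $\theta_1,\dots,\theta_l$ defined on it with these properties:

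- the sets $\theta_i(\Theta)$ are disjoint, lie on the assigned sides and have total measure less than $\delta$;
- $\theta_i(\xi)$ is adjacent to $\theta_j(\xi')$ exactly when $\xi=\xi'$ and $i,j$ are adjacent in $\mathcal G$.

To see this, fix a countable algebra of Borel sets that separates points. Given a copy, choose words with $\omega_i=\theta_i(\omega_1)$. Choose also disjoint sets $D_i\ni\omega_i$ in the algebra, of total measure less than $\delta$, such that no $\omega_i\in F$ has a neighbour in $\bigcup_jD_j$ outside the copy. This is possible because $m$ is atomless and points of $F$ have finite degree. There are only countably many choices $(\theta_i,D_i)_{i\le l}$, so one of them serves a non-null Borel set $\Theta$ of first vertices. Since words are injective, the claim follows.

Let $\mathcal G$ be a star with centre in $B$ and $n$ leaves, and call the corresponding sets $E,H^1,\dots,H^n$. By (3.5), each $Q_{H^iE}$ is injective. By (Q2), $n\|u\|^p\le C^p\|Qu\|^p$ on $L^p(E)$. Thus $n\le\rho^p$.

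Next let $\mathcal G$ be a path with $n+1$ vertices in $B$ and $n$ in $F$. Let $E_0,\dots,E_n$ be the corresponding subsets of $B$, with union $E$, and let $H$ be the union of the subsets of $F$. The equation $Q_{HE}u=0$ becomes
$$\alpha_i(\xi)u_{i-1}(\xi)+\beta_i(\xi)u_i(\xi)=0\qquad(1\le i\le n,\ \xi\in\Theta),$$
with nowhere vanishing coefficients. It has a non-zero bounded solution $u$, while each $Q_{H,E\setminus E_i}$ is injective. By (Q2),
$$\|u-P_{E_i}u\|\le C\|P_HQP_{E_i}u\|\le\rho\|P_{E_i}u\|.$$
Summing $p$th powers over $i$ gives $n\le\rho^p$ again.

After a null set is discarded, the degrees and the lengths of induced paths are therefore bounded. Shortest paths are induced, so the components have bounded cardinality.

**Step 7: conclusion.** Fix a Borel linear order on $\Omega$. Let $\Theta_{rs}$ be the set of least points of components with $r$ points in $B$ and $s$ in $F$. List the component of $\xi\in\Theta_{rs}$ as $\theta_1(\xi),\dots,\theta_{r+s}(\xi)$, taking first its points in $B$ and then those in $F$, each in increasing order. The $\theta_i$ are Borel injections that agree piecewise with words. So the measures $D\mapsto m(\theta_i(D))$ have positive densities $h_i$ on $\Theta_{rs}$.

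The maps $z\mapsto(h_i^{1/p}\,z\circ\theta_i)_i$ form a lattice isometry of $L^p$ onto the finite sum $\bigoplus L^p(\Theta_{rs};\mathbb R^r\times\mathbb R^s)$. By (3.5), it turns $Q$ into multiplication by matrix functions, which are essentially bounded because $Q$ is bounded.

Fix the position of a square submatrix. Split the set on which it is non-singular into countably many pieces whose components have total measure less than $\delta$. On each piece, (Q2) shows that the inverse has norm at most $C$ almost everywhere. The non-zero minors are therefore bounded above and away from zero, and $V$ is pointwise. □

**Remark 3.3.** Let $G(x)=(x,\Psi(x))$ on $X=L^p$, and suppose that $\Psi'(\bar x)=\alpha I+R$ with $R\ne0$ compact, as for a constraint with a Volterra memory term. Then $G$ is not qualified at $\bar x$. Indeed, $R$ is not a multiplication operator, so $P_HRP_E\ne0$ for some disjoint $E$ and $H$. The second copy of $\Omega$ is a basis with $Q=\alpha I+R$, and the non-zero compact block $Q_{HE}$ contradicts (Q1).

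## 4. Lagrange multiplier rule for all bounds at every point

In this section $G$ is $C^1$. We write $A_x=G'(x)$ and $V^x=A_xX$. Theorem 3.2 describes each $V^x$ separately, and we now show that these spaces cannot turn as $x$ moves. Put
$$\beta(x)=\inf_E\gamma(P_EA_x).$$
If $V^x$ is pointwise, then $\beta(x)>0$ by lemma 2.4(a). By lemma 2.6(a), the sets $\{\beta\ge c\}$ are closed in $U$.

**Lemma 4.1.** *If $V^{\bar x}$ is pointwise and $\beta\ge c>0$ near $\bar x$, then $G$ is flat at $\bar x$.*

*Proof.* Let $\bar x=0$, $G(0)=0$ and $V=V^0$, and identify $L^p$ with the model of definition 2.3. Let $B$ be the set that carries the coordinates $u$. Call a set $S$ *saturated* if it consists of all coordinates over measurable subsets of the $\Theta_j$. For saturated $S$,
$$P_SV\subset V,\qquad P_{B\cap S}V=L^p(B\cap S),\qquad\|P_Sv\|\le C_1\|P_{B\cap S}v\|\quad(v\in V),\tag{4.1}$$
with $C_1$ independent of $S$. Choose $0<\varepsilon\le c/20$ with $2(C_1+1)\varepsilon<c$. Choose $r$ so that $\beta\ge c$ and $\|A_x-A_0\|\le\varepsilon$ on $O_r\subset U$.

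We claim that $\ker P_{B\cap S}A_x\subset\ker P_SA_x$ for $x\in O_r$ and saturated $S$. Let $P_{B\cap S}A_xd=0$ and $z=P_SA_xd$. Choose $d'$ with $P_SA_xd'=z$ and $\|d'\|\le2\|z\|/c$. Then $P_{B\cap S}A_xd'=0$, so (4.1) gives
$$\|z\|\le\|P_SA_0d'\|+\varepsilon\|d'\|\le(C_1+1)\varepsilon\|d'\|\le\frac{2(C_1+1)\varepsilon}{c}\|z\|.$$
Hence $z=0$, as claimed.

Lemma 2.7 therefore applies to $\Gamma=P_{B\cap S}G$ and $\Phi=P_SG$, with the same $r$ and $c$ for all saturated $S$. Take $x\in O_{r/8}$ such that $z=G(x)$ has norm less than $cr/16$. Part (a) of that lemma gives $x_S\in O_{r/8}$ with
$$P_{B\cap S}G(x_S)=P_{B\cap S}z,\qquad\|x_S\|\le2\|P_Sz\|/c.$$
Part (b) then gives $P_SG(x_S)=P_Sz$.

Let $\eta>0$. By Fréchet differentiability at $0$, whenever $\|P_Sz\|$ is small enough,
$$\|P_Sz-P_SA_0x_S\|\le\|G(x_S)-A_0x_S\|\le\eta\|P_Sz\|.$$
As the measure is atomless, $\Omega$ has a finite partition into saturated sets $S_i$ with $\|P_{S_i}z\|$ this small. The vector $v=\sum_iP_{S_i}A_0x_{S_i}$ belongs to $V$, and summing $p$th powers gives $\|z-v\|\le\eta\|z\|$. Since $V$ is closed, $z\in V$. □

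Let $U_0$ be the set of points of $U$ near which $\gamma(A_x)$ is bounded away from zero.

**Theorem 4.2.** *Let $G\colon U\to L^p$ be $C^1$ and qualified at every point. Then $U_0$ is open and dense in $U$, and it is exactly the set of flat points of $G$.*

*Proof.* By theorem 3.2, every $V^x$ is pointwise. So the relatively closed sets $\{x:\gamma(A_x)\ge1/n\}$ cover $U$. The union of their interiors is $U_0$, which is dense by Baire's theorem. Flat points lie in $U_0$ by lemma 2.7(a).

Let $Z$ be the set of non-flat points of $U_0$, and suppose that it is non-empty. It is closed in $U_0$, so it is a Baire space, and it is covered by the closed sets $\{\beta\ge1/n\}$. Hence there are $\bar x\in Z$, a ball $O\subset U_0$ about $\bar x$, and $c,L>0$ such that
$$\beta\ge c\ \text{ on }Z\cap O,\qquad\gamma(A_x)\ge c\ \text{ and }\ \|A_x\|\le L\ \text{ on }O.$$

Let $x\in O\setminus Z$, and let $y$ be the first point of $Z$ on the segment from $x$ to $\bar x$. All points of $[x,y)$ are flat, so the range of the derivative is constant there. Lemma 2.6(b), used in both directions, gives $V^y=V^x$.

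Now let $z\in P_EV^x$. Since $\beta(y)\ge c$, we have $z=P_EA_yd$ with $\|d\|\le2\|z\|/c$. Also $A_yd=A_xd'$ with $\|d'\|\le2L\|d\|/c$. Thus $\beta(x)\ge c^2/(4L)$.

So $\beta$ is bounded away from zero on all of $O$. By lemma 4.1, $\bar x$ is flat, a contradiction. □

**Corollary 4.3.** *Let $G$ be $C^1$ with $G'(x)$ injective for every $x\in U$, and fix any $Y$. Then $G$ is $Y$-qualified at every point if and only if there is a pointwise subspace $V$ such that $G'(x)X=V$ for all $x\in U$.*

*In particular, let $\Omega_1,\Omega_2$ be measure spaces like $\Omega$, and let $\Psi\colon L^p(\Omega_1)\to L^p(\Omega_2)$ be $C^1$. The constraints*
$$a_1\le x\le b_1,\qquad a_2\le\Psi(x)\le b_2$$
*are $Y$-qualified at every point if and only if $\Psi$ is affine and the graph of its linear part is pointwise.*

*Proof.* Suppose that $G$ is $Y$-qualified everywhere. Each $A_x$ is injective with closed range, hence bounded below, and this persists with a uniform constant near $x$. Thus $U_0=U$. By theorem 4.2, $V^x$ is locally constant, hence constant.

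Conversely, if $V^x=V$ for all $x$, the mean value theorem shows that $G(U)$ lies in a translate of $V$, and theorem 3.1 applies. For $G(x)=(x,\Psi(x))$, the space $V^x$ is the graph of $\Psi'(x)$, which gives the last statement. □

Without injectivity there may be non-flat points. For analytic maps, vector objectives exclude them. Let $Y_X=\mathbb R\times X$, ordered by the cone $\{(\alpha,x):\|x\|\le\alpha\}$.

**Theorem 4.4.** *Let $G\colon U\to L^p$ be real analytic. Suppose that $\ker G'(x)$ is complemented in $X$ for every $x$, as is the case when $X$ is a Hilbert space. The following are equivalent.*

(a) *$G$ is $Y$-qualified at every point, for every $Y$.*

(b) *$G$ is $Y_X$-qualified at every point.*

(c) *There is a pointwise subspace $V$ such that $G'(x)X=V$ for all $x\in U$.*

*Proof.* Condition (c) implies (a) as in corollary 4.3, and (a) implies (b). Assume (b).

By theorem 4.2 the flat points are dense. If $x$ is flat, the identity theorem gives $G(U)\subset G(x)+V^x$, so $V^y\subset V^x$ for every $y$. Hence all flat points have the same space $V^x=V$, and $V$ contains every $V^y$. Fix an arbitrary point of $U$, which we take to be $0$, with $G(0)=0$. We must show that $V\subset V^0$.

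First, for every $E$,
$$\ker P_EA_0\subset T(\{x:P_EG(x)=0\},0).\tag{4.2}$$
Suppose that a unit vector $d\in\ker P_EA_0$ is not in this cone, and let $K=K(-1_{E^c},1_{E^c})$. There are $\eta,r>0$ such that $K$ contains no point $\tau e$ with $0<\tau\le r$ and $\|e-d\|\le\eta$. Choose $\ell\in X^*$ with $\|\ell\|=\ell(d)=1$, and define $f\colon U\to Y_X$ by
$$f(x)=-(\eta\ell(x),\,x-\ell(x)d)\ \text{ if }\|x\|\le r,\qquad f(x)=0\ \text{ otherwise}.$$
Then $0$ is weakly minimal on $K$, so (2.1) holds with $\lambda\in L^q(E)$. Evaluation at $d$ gives $t(\eta,0)=0$. This is impossible, because $(\eta,0)$ is interior to the ordering cone. So (4.2) holds.

The space $V^0$ is pointwise by theorem 3.2. Define $B$ and the saturated sets from $V^0$, as in lemma 4.1. Let $\pi$ be a bounded projection onto $X_0=\ker A_0=\ker P_BA_0$. By the analytic inverse function theorem, $x\mapsto(P_BG(x),\pi x)$ is an analytic diffeomorphism from a neighbourhood $O$ of $0$ onto a ball about the origin of $L^p(B)\times X_0$. We claim that, for $x\in O$ and saturated $S$,
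$$P_{B\cap S}G(x)=0\quad\Longrightarrow\quad P_SG(x)=0.\tag{4.3}$$

In the new coordinates, the first equation defines the part of the ball lying in the subspace $X_S=L^p(B\setminus S)\times X_0$. The zero set of $P_SG$ lies in $X_S$. By (4.1), the derivative of $P_SG$ at $0$ vanishes on $X_S$. So, by (4.2), every vector of $X_S$ is tangent to that zero set.

If the restriction of $P_SG$ to $X_S$ had a first non-zero homogeneous Taylor term, this term would vanish on all such tangent vectors, hence on $X_S$. This is absurd. So the Taylor series is zero, and the identity theorem gives (4.3).

Now take a flat point $x_1\in O$ and put $z_1=G(x_1)$. By lemma 2.7(a), $G(O)$ contains a neighbourhood of $z_1$ in $V$. Let $v_1\in V^0$ agree with $z_1$ on $B$, and let $v\in V$ vanish on $B$. If $S$ is saturated, then $P_Sv_1\in V^0\subset V$. If $\|P_Sv_1\|$ and $|\tau|$ are small, the vector
$$z_1-P_Sv_1+\tau v$$
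therefore lies in $G(O)$. It vanishes on $B\cap S$, hence on $S$ by (4.3). Varying $\tau$ gives $P_Sv=0$. Finitely many such sets $S$ cover $\Omega$, so $v=0$.

Thus $P_B$ is injective on $V$. Since $V^0\subset V$ and $P_BV^0=L^p(B)$, we conclude that $V=V^0$. □

The next two examples have $p=2$ and $U=X$ a Hilbert space. They show that $U_0$ can be a proper subset of $U$ in theorem 4.2. They also show that theorem 4.4 needs both infinite-dimensional objectives and more than $C^\infty$ smoothness.

**Example 4.5.** Let $(e_i)$ be an orthonormal basis of $L^2$. Let $J_1,J_2,\dots$ be self-adjoint operators on a real Hilbert space $\mathcal H$ with $J_iJ_j+J_jJ_i=2\delta_{ij}I$, such as the usual Clifford generators on the antisymmetric Fock space. For $\lambda=\sum\lambda_ie_i$, the operator $J_\lambda=\sum\lambda_iJ_i$ satisfies $J_\lambda^2=\|\lambda\|^2I$. On $X=\ell^2(\mathbb N;\mathcal H)$, define a continuous quadratic map $G$ by
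$$\langle\lambda,G(x)\rangle=\sum_k(-1)^k\langle J_\lambda x_k,x_k\rangle.$$
Then $\|G'(x)^*\lambda\|=2\|\lambda\|\,\|x\|$. So $G'(x)$ is onto, and $G$ is flat, at each $x\ne0$. It is not flat at $0$.

Nevertheless, $G$ is $Y$-qualified at $0$ for every finite-dimensional $Y$. Let $0$ be weakly minimal, let $d$ be finitely supported, and let $d^{(n)}$ be its shift by $n$ places. For large odd $n$, the map $G$ vanishes on the line through $d+d^{(n)}$, so $f'(0)(d+d^{(n)})\notin-\operatorname{int}C_Y$. Since $d^{(n)}\to0$ weakly, $f'(0)d\notin-\operatorname{int}C_Y$. By density and separation, (2.1) holds with $\lambda=0$.

**Example 4.6.** Choose a real $\varphi\in C_c^\infty(\mathbb R)$ with $\sum_{k\in\mathbb Z}\varphi(s-k)^2=1$. On $X=\ell^2(\mathbb Z;L^2)$ put $\Pi_sx=\sum_k\varphi(s-k)x_k$. Then $\Pi_s\Pi_s^*=I$ and $(\partial_s\Pi_s)\Pi_s^*=0$. Define
$$G(x)=e^{-s}\Pi_sx\quad\text{with }s=1/\|x\|,\qquad G(0)=0.$$
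This map is $C^\infty$, because near $0$ each derivative is bounded by $e^{-s}$ times a polynomial in $s$.

For $x\ne0$, the operator $G'(x)$ differs from $e^{-s}\Pi_s$ by an operator of rank at most one, so its range is closed. If $G'(x)^*\lambda=0$ with $\lambda\ne0$, then $\Pi_s^*\lambda$ is a non-zero multiple of $x$. Rescaling $\lambda$, we may assume that $x=\Pi_s^*\lambda$. Then $G'(x)x=e^{-s}(1+s)\lambda$, which is not orthogonal to $\lambda$, a contradiction. So $G'(x)$ is onto and $x$ is flat.

The origin is not flat. However, $G(\tau d)=0$ for finitely supported $d$ and small $\tau$. Density and separation give (2.1) at $0$ with $\lambda=0$, now for every $Y$.

**Remark 4.7.** Definition 1.1 admits bounds that coincide on sets of positive measure, and the proofs of necessity use them. We make no corresponding claim when only strictly feasible bounds are admitted, for one-sided constraints, for Gâteaux differentiable maps, or for $p\in\{1,\infty\}$.
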